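# The exact cost of delays in the asynchronous Global/Local coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast an asynchronous Global/Local coupling can converge on linear symmetric positive definite problems. The Fine patches are accessed through Dirichlet solves, starting from one submodeling sweep. Bounds on the Fine-to-Global stiffness ratio of each patch are assumed known, and the Global stiffness of each patch may be rescaled once. For every delay schedule, the smallest relative energy error that can be guaranteed at step $j$, over problems of all sizes, is exactly $1/\cosh L_j$, where $L_j$ is the length of a shortest path through the schedule. One algorithm attains this value at every step without knowing the delays. For random delays of known law, we find the exact optimal mean-square exponent when the patches never idle and their solve times are i.i.d. and "new better than used". For identical patches it does not depend on their number $N$. For geometric solve times it exceeds the exponent of every synchronous method by a factor of order $\log N$. The algorithms extend to nonlinear patches with smooth strongly convex energies, losing at most a factor 2 in $L_j$.

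## 1 Introduction

The non-invasive Global/Local coupling [1] corrects a coarse model of a structure with refined models of some zones, by exchanging interface data only. In its synchronous form it is used with Aitken, quasi-Newton or Krylov acceleration [2].

El Kerim, Gosselet and Magoulès made the coupling asynchronous, first for linear problems [3] and then for monotone patches [4]. This removes waiting times but gives up acceleration. The iteration of [3] is a relaxed Richardson method whose parameter is tuned by hand, and the optimal relaxation is left as an open question. In the experiments of [3] it still beats Aitken's method, even with well-balanced patches. We therefore ask which asynchronous coupling is the best possible, and how much it gains over the best synchronous one.

Asynchronous iterations go back to [5], and they are hard to accelerate. The convergence conditions of [6] for the second-order Richardson method exclude the optimal synchronous parameters. Anderson acceleration slows down the asynchronous Jacobi method in the experiments of [7]. For one gradient with a fixed delay $D$ and condition number $\kappa$, the optimal complexity is of order $(D+1)\sqrt\kappa\log(1/\varepsilon)$ [8], and a method that never idles has recently matched it up to logarithms [9]. For block methods with delays that are small compared with the number of blocks, asynchrony preserves acceleration [10] and avoids a logarithmic synchronization penalty [11]. Sliding methods evaluate each term of a sum at its own frequency, but in an order that they prescribe, and with a factor $6^N$ for $N$ terms in [12].

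Let $\kappa_s$ be the contrast between the Fine and Global models of patch $s$. Let $\pi_s(j)$ be the latest step whose data patch $s$ has answered when step $j$ begins. Define

$$\rho_s=\frac{\sqrt{\kappa_s}-1}{\sqrt{\kappa_s}+1}=e^{-\ell_s},\qquad L_0=0,\qquad L_j=\min_s\big(\ell_s+L_{\pi_s(j)}\big).\tag{1}$$

Under the assumptions of the abstract, Theorem 1 shows that the minimax error at step $j$ is $1/\cosh L_j$. For one patch without delay, this is the classical optimality of the Chebyshev iteration [13, 14]. Theorems 2 and 3 treat random delays. They give an explicit relaxation and show that the conditional mean of the round-trip time takes the place of its maximum. Theorem 4 treats nonlinear patches.

The proofs rest on a patch update that is passive, in the sense that it never supplies net energy to the Global model. Several ingredients are borrowed. Wave variables are a standard protection against delays in control [15], and they were proposed for asynchronous linear solvers in [16]. The geometric-mean reference stiffness is that of [17]. Weighted messages come from push-sum protocols [18]. Hiding a chain by random rotations is a usual way to prove parallel lower bounds [19].

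Section 2 constructs the patch update. Section 3 gives the asynchronous algorithms and proves their optimality. Section 4 compares them with synchronous methods.

## 2 The non-invasive Global/Local coupling

### 2.1 Condensed problems

We work on the Global interface, as in [3]. Patch $s\in\{1,\dots,N\}$ has an assembly operator $A^s$ and a Global Schur complement $S^{s,G}\succeq0$. A Fine solve with Dirichlet data $v$ returns the reaction

$$q^s(v)=S^sv-b^s,$$

where $S^s$ is the symmetric Fine Schur complement transferred to the Global mesh. The complement zone has a known assembled stiffness $S^0\succeq0$, possibly zero, and a known load $b^0$. The Global matrix $S^0+\sum_sA^sS^{s,G}A^{sT}$ is positive definite. We assume that numbers $0<m_s<M_s$ are known such that

$$m_sS^{s,G}\preceq S^s\preceq M_sS^{s,G},\qquad \kappa_s=M_s/m_s.\tag{2}$$

Patches may be adjacent or floating. The Reference problem is to find $u^*$ with $r(u^*)=0$, where

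$$r(u)=S^0u-b^0+\sum_sA^sq^s(A^{sT}u).$$

Its matrix is $S=S^0+\sum_sA^sS^sA^{sT}$, and its energy norm is $\|e\|_S=\langle e,Se\rangle^{1/2}$.

Every method starts from a vector $u_0$ and the reactions $q^s(v_0^s)$, where $v_0^s=A^{sT}u_0$. These are the results of a submodeling sweep. We write $e_j=u_j-u^*$.

### 2.2 Global problem

We multiply the Global material coefficient of patch $s$ by $\sqrt{m_sM_s}$, once and for all:

$$Z^s=\sqrt{m_sM_s}\,S^{s,G},\qquad G=S^0+\sum_sA^sZ^sA^{sT}.$$

Given interface loads $p^s$, a Global step computes

$$Gu=b^0+\sum_sA^sp^s,\qquad v^s=A^{sT}u.\tag{3}$$

### 2.3 Fine problems

We drop the index $s$. A *state* of the patch is a triple $z=(d,h,p)$ with $p=Zh-q(d)$. An affine combination of states is a state. From a pair $a=(z,v)$, the patch computes the new state $F(a)=(d^+,h^+,p^+)$ by

$$\delta=2v-d-h,\quad d^+=d+\tfrac{1-\rho^2}{2}\,\delta,\quad h^+=d+\tfrac{1+\rho^2}{2}\,\delta,\quad p^+=Zh^+-q(d^+).\tag{4}$$

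This takes one Dirichlet solve on the Fine patch and one on its coarse counterpart. As in the usual coupling, the load is a coarse reaction minus a Fine reaction. Here the two solves receive different data.

We will need two properties of this update.

* **(P1)** For each $v$ there is a state $z(v)$ with load $p=Zv-q(v)$ such that $F(z(v),v)=z(v)$.
* **(P2)** Fix any $v^\circ$, and define the power $P(z,v)=\langle v-v^\circ,\,Zv-p-q(v^\circ)\rangle$. There is a convex function $V\geq0$ of the state such that $H(z,v)=V(z)+P(z,v)$ is convex and
$$V(F(a))\leq\rho^2H(a)\quad\text{for all }a.$$

Property (P1) holds with $d=h=v$.

To prove (P2), subtract $(z(v^\circ),v^\circ)$ from all variables, so that $v^\circ=0$ and $q$ is linear. Write $Z=C^TC$ with $C$ of full row rank. By (2), the Fine matrix is $C^T\tilde SC$, and the spectrum of $\tilde S$ lies in $[\frac{1-\rho}{1+\rho},\frac{1+\rho}{1-\rho}]$. Replace displacements by their images under $C$, and forces by their preimages under $C^T$. Then $Z=I$ and

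$$\tilde S=\frac{(1+\rho^2)I+2\rho X}{1-\rho^2},\qquad X=X^T,\quad\|X\|\leq1.$$

Put $y=2d/(1-\rho^2)$. Then (4) gives

$$y^+=y+\delta,\qquad 2v-p=y^++\rho Xy,\qquad p^+=-\rho\,(Xy^++\rho y).$$

Let $\Theta(y)=|y|^2-|Xy|^2\geq0$. Expanding the squares gives

$$|p^+|^2+\rho^2\Theta(y^+)=\rho^2\big(|2v-p|^2+\rho^2\Theta(y)\big).$$

Also $|2v-p|^2-|p|^2=4P$. Hence (P2) holds, with equality, for $4V=|p|^2+\rho^2\Theta(y)$. Both $V$ and $H$ are nonnegative quadratic forms.

## 3 Asynchronous version

### 3.1 Introduction

The Global steps are numbered $j=1,2,\dots$ Each Fine solve starts by reading the data of some step, and the answers of a patch arrive in order. At the start of step $j$, the latest available answer of patch $s$ is the one for step $\pi_s(j)$. We set $\pi_s(j)=0$ if there is none, and $\pi_s(0)=0$.

A *schedule* is any family of nondecreasing maps $\pi_s$ with $0\leq\pi_s(j)<j$ for $j\geq1$. No bound on the delays is assumed.

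In the first algorithm, each answer brings a *credit*, which the Global steps then spend.

> **Algorithm 1: asynchronous coupling with credits**
>
> *Initialization.* Set $w_0=W_0=1$. For each $s$, set $z^s=z(v^s_0)$ and $c^s=\rho_s^{-2}-1$.
>
> *Global step $j$.*
> 1. For each new answer $(c',z')$ of patch $s$, set $z^s\leftarrow\dfrac{c^sz^s+c'z'}{c^s+c'}$ and then $c^s\leftarrow c^s+c'$.
> 2. Set $w_j=\min_sc^s$ and $W_j=W_{j-1}+w_j$. Subtract $w_j$ from every $c^s$.
> 3. Solve (3) with the loads of the states $z^s_j=z^s$ to get $u_j$. Publish $w_j$ and $a_j^s=(z^s_j,v^s_j)$.
> 4. Output $\hat u_j=\dfrac{u_0+W_j\bar u_j}{1+W_j}$, where $\bar u_j=\dfrac1{W_j}\displaystyle\sum_{i=0}^jw_iu_i$.
>
> *Patch $s$, at each read.* Let $w$ be the total weight of the steps $i\geq1$ published since its previous read. If $w>0$, let $\bar a$ be the weighted mean of their pairs $a_i^s$, and send back $(\rho_s^{-2}w,\,F^s(\bar a))$.

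### 3.2 Convergence proof

#### 3.2.1 Tools

Fix any vector $u^\circ$, and use (P2) on each patch with $v^\circ=A^{sT}u^\circ$. Note that (P2) implies $H\geq0$. Let $z_0=z(v_0)$ and $a_0=(z_0,v_0)$. By (P1) and (P2) we have $V(z_0)\leq\rho^2H(a_0)$, and so

$$(\rho^{-2}-1)V(z_0)\leq(1-\rho^2)H(a_0)\leq P(a_0).\tag{5}$$

Equation (3) says that $\sum_sA^s(Z^sv^s-p^s)=b^0-S^0u$. For the initial pairs, $Z^sv^s_0-p^s=q^s(v_0^s)$. Since $S^0\succeq0$, it follows that

$$\sum_sP^s(a_i^s)\leq-\langle u_i-u^\circ,r(u^\circ)\rangle\quad(i\geq1),\qquad \sum_sP^s(a^s_0)\leq\langle u_0-u^\circ,r(u_0)-r(u^\circ)\rangle.\tag{6}$$

#### 3.2.2 Analysis of Algorithm 1

Just before $w_j$ is chosen, the credit of patch $s$ is its initial credit, plus what has arrived, minus what has been spent:

$$(\rho_s^{-2}-1)+\rho_s^{-2}(W_{\pi_s(j)}-1)-(W_{j-1}-1)=\rho_s^{-2}W_{\pi_s(j)}-W_{j-1}.$$

Thus $W_j=\min_s\rho_s^{-2}W_{\pi_s(j)}$. Comparison with (1) gives $W_j=e^{2L_j}$.

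Now fix a patch and follow the nonnegative quantity $cV(z)$. Step $i$ lowers it by $w_iV(z_i)$. By convexity of $V$, merging an answer raises it by at most $\rho^{-2}wV(F(\bar a))$. By (P2) and convexity of $H$, this is at most $\sum w_iH(a_i)$, summed over the steps averaged in $\bar a$. Different answers involve disjoint sets of steps. Therefore

$$\sum_{i=1}^jw_iV(z_i)\leq(\rho^{-2}-1)V(z_0)+\sum_{i=1}^{\pi(j)}w_iH(a_i).$$

Using $H\geq0$ and (5), we find that the patch is passive whatever the delays:

$$\sum_{i=0}^jw_iP(a_i)\geq0.$$

We sum over the patches and use (6). The iterates do not depend on $u^\circ$, so

$$W_j\,\langle r(u^\circ),\bar u_j-u^\circ\rangle\leq\langle r(u_0),u_0-u^\circ\rangle\qquad\text{for every }u^\circ.\tag{7}$$

So far we have used only (P1) and (P2). We now use linearity. Put $u^\circ=u^*+x$ and $\hat e=\hat u_j-u^*$. Then (7) reads

$$(1+W_j)\langle x,S\hat e\rangle-W_j\|x\|_S^2\leq\|e_0\|_S^2.$$

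The choice $x=(1+W_j)\hat e/(2W_j)$ gives

$$\|\hat u_j-u^*\|_S\leq\frac{2\sqrt{W_j}}{1+W_j}\,\|e_0\|_S=\frac{\|e_0\|_S}{\cosh L_j}.\tag{8}$$

### 3.3 Lower bound

A *coupling method* is any measurable procedure, possibly randomized, with the following access to the problem.

* It knows the Global data, the numbers $m_s,M_s$, the initial sweep and the whole schedule.
* At each step it sends Dirichlet data to the patches. The number of these requests is bounded independently of the problem.
* At step $j$ it knows the reactions to the requests sent to patch $s$ at steps $\leq\pi_s(j)$, and it outputs a vector $\tilde u_j$.

Its other computations are unrestricted. Its *worst-case error* $\mathcal E_j$ is the supremum of $(\mathbb E\|\tilde u_j-u^*\|_S^2)^{1/2}/\|e_0\|_S$ over all problems of Section 2.1, of any size, with the given $m_s,M_s$.

Consider a word $s_1\dots s_k$ of patch indices, with length $L=\sum_i\ell_{s_i}$. Set $j_k=j$ and $j_{i-1}=\pi_{s_i}(j_i)$. We call the word *unfinished at step $j$* if $j_0=0$. Unrolling (1) shows that some unfinished word has length $L_j$. We build a problem on which information must pass through the patches in the order of the word.

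#### 3.3.1 A rod on an elastic foundation

Take nodes $0,\dots,k$, each carrying a vector of $\mathbb R^n$, and orthogonal matrices $Q_1,\dots,Q_k$. Link $i$ joins nodes $i-1$ and $i$ and belongs to patch $s_i$. It contributes $I_{2n}$ to $Z^{s_i}$, and it contributes

$$\frac1{\sinh\ell_{s_i}}\begin{pmatrix}\cosh\ell_{s_i}\,I&-Q_i^T\\-Q_i&\cosh\ell_{s_i}\,I\end{pmatrix}$$

to $S^{s_i}$. The eigenvalues of this matrix are $\coth(\ell_{s_i}/2)=\sqrt{\kappa_{s_i}}$ and its inverse, so (2) holds. A patch absent from the word gets one isolated, unloaded unknown with $S^s=Z^s=1$.

Take $S^0=0$, $b^0=0$ and $u_0=0$. Load node $0$ of the Fine model with a fixed unit vector $\xi_0$, and put $\xi_i=Q_i\xi_{i-1}$. The initial sweep reveals nothing about the $Q_i$.

After a rotation at each node, $S$ is the exact condensation of the energy $\int_0^L(|u'|^2+|u|^2)$ at nodes with spacings $\ell_{s_i}$. The response to a unit load at $0$ is $\cosh(L-t)/\sinh L$. The least energy with a unit value at $L$ is $\tanh L$. Hence

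$$\|e_0\|_S^2=\coth L,\qquad u^*(k)=\frac{\xi_k}{\sinh L},\qquad\|e\|_S^2\geq\tanh L\;|e(k)|^2\quad\text{for all }e,$$

where $e(k)$ is the value at node $k$. If $y$ is a unit vector parallel to $\tilde u_j(k)$, then

$$\frac{\|\tilde u_j-u^*\|^2_S}{\|e_0\|_S^2}\geq\frac{1-\langle y,\xi_k\rangle^2}{\cosh^2L}.\tag{9}$$

#### 3.3.2 Propagation of information

Let the $Q_i$ be independent and uniformly distributed, and let the word be unfinished at step $j$. Let $K$ bound the number of requests up to step $j$, and take $n>2K$. We give the method extra information: the answer to a request $x$ reveals $Q_ix(i-1)$ and $Q_i^Tx(i)$ for every link $i$ of the patch.

Let $\mathcal G_i$ be generated by the method's random seed, everything revealed by step $j_i$, and $Q_{i+1},\dots,Q_k$. We show by induction that, for $1\leq i\leq k$, every $\mathcal G_i$-measurable $y$ with $|y|\leq1$ satisfies

$$\mathbb E\langle y,\xi_i\rangle^2\leq\varepsilon_i,\qquad\text{where }\varepsilon_0=0,\quad\varepsilon_i=2K\varepsilon_{i-1}+\frac1{n-2K}.\tag{10}$$

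Let $U$ be the span of the vectors $x(i-1)$ and $Q_i^Tx(i)$, over the requests $x$ sent to patch $s_i$ at steps $\leq j_{i-1}$. Let $\Pi_U$ be the orthogonal projection on $U$. If $i=1$, then $U=\{0\}$. Otherwise $U$ is $\mathcal G_{i-1}$-measurable and has dimension at most $2K$, and we apply the induction hypothesis to an orthonormal basis of $U$. In both cases,

$$\mathbb E|\Pi_U\xi_{i-1}|^2\leq2K\varepsilon_{i-1}.$$

Now condition on the seed, on all $Q_l$ with $l\neq i$, and on everything revealed by step $j_i$. This fixes $y$, $\xi_{i-1}$, $U$ and the restriction of $Q_i$ to $U$.

Since $\pi_{s_i}(j_i)=j_{i-1}$, the matrix $Q_i$ has been observed only through the products that define $U$. Each of these products was chosen as a function of the earlier ones. We apply the invariance of the uniform law to one product at a time. It shows that $Q_i$ is conditionally a uniform isometry from $U^\perp$ onto $(Q_iU)^\perp$.

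So $Q_i(I-\Pi_U)\xi_{i-1}$ is uniform on a centered sphere of radius at most $1$, in dimension at least $n-2K$. The conditional mean of $\langle y,\xi_i\rangle^2$ is therefore at most $|\Pi_U\xi_{i-1}|^2+1/(n-2K)$. This proves (10).

By (9) and (10), the squared relative error, averaged over the $Q_i$, is at least $(1-\varepsilon_k)/\cosh^2L$. Some choice of the $Q_i$ does at least as badly as the average, and $\varepsilon_k\to0$ as $n\to\infty$. Thus $\mathcal E_j\geq1/\cosh L$. Together with (8), this proves the main result.

**Theorem 1.** *Consider the linear problems of Section 2.1, with known bounds (2). For every schedule and every $j\geq1$,*

$$\min_{\text{coupling methods}}\mathcal E_j=\frac1{\cosh L_j}.$$

*Algorithm 1 attains the minimum at all steps simultaneously, without knowing the schedule.*

*Remark 1.* The sequence $L_j$ is nondecreasing. If every $\pi_s(j)$ tends to infinity, (1) rules out a finite limit. Algorithm 1 therefore converges under arbitrary unbounded delays, provided that every patch keeps answering newer data.

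*Remark 2.* If all contrasts are equal, then $L_j=\ell+L_{\min_s\pi_s(j)}$. It increases only when every patch has answered since the last increase. On a fixed schedule, waiting for all the patches is then optimal in the worst case. However, the hard problem depends on the schedule, and random delays lead to a different conclusion.

### 3.4 Random delays

Let the schedule be random. Let $\mathcal F_j$ be the information available at the start of step $j$, which includes every $\pi_s(i)$ with $i\leq j$. The *round trip* of patch $s$ from step $i\geq1$ is

$$R_s(i)=\min\{j:\pi_s(j)\geq i\}-i\ \geq1.$$

The expectation in $\mathcal E_j$ now includes the schedule. A method *has exponent* $\vartheta>0$ if $\mathcal E_j^2=O(e^{-\vartheta j})$.

#### 3.4.1 Optimal relaxation

Suppose that

$$\mathbb E\big[e^{\vartheta R_s(i)}\mid\mathcal F_i\big]\leq\rho_s^{-2}\qquad\text{for all }s\text{ and }i.\tag{11}$$

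In the second algorithm no processor ever waits.

> **Algorithm 2: relaxed asynchronous coupling**
>
> *Initialization.* Set $x^s_0=a_0^s$.
>
> *Global step $j$.* Solve (3) with the latest answers $z_j^s=F^s(x^s_{\pi_s(j)})$, and output $u_j$. With $a^s_j=(z^s_j,v_j^s)$, publish
> $$x_j^s=(1-\omega_j^s)\,x^s_{j-1}+\omega^s_j\,a_j^s,\qquad\omega_j^s=\frac{e^\vartheta-1}{e^\vartheta-\rho_s^2\,\mathbb E[e^{\vartheta R_s(j)}\mid\mathcal F_j]}.$$
>
> *Patch $s$, whenever it is free.* Read the latest $x^s$ and send back $F^s(x^s)$.

For the analysis, take $u^\circ=u^*$, $W_j=e^{\vartheta j}$ and $w_j=W_j-W_{j-1}$. Fix a patch. Put $B_0=1$ and, for $i\geq1$,

$$B_i=W_{i-1}e^{\vartheta R(i)},\qquad c_i=W_{i-1}-\rho^2\,\mathbb E[B_i\mid\mathcal F_i].$$

By (11) we have $c_i\geq0$, and $\omega_i=w_i/(c_i+w_i)$. The steps $l\geq1$ with $\pi(l)=i$ have total weight $B_{i+1}-B_i$. Hence (P2) gives

$$\sum_{l=1}^jw_lV(z_l)\leq\rho^2\sum_{i=0}^{j-1}(B_{i+1}-B_i)H(x_i).$$

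For $i\geq1$, the tower property and the convexity of $H$ give

$$\mathbb E\big[c_{i+1}+\rho^2(B_{i+1}-B_i)\mid\mathcal F_i\big]\,H(x_i)=(c_i+w_i)H(x_i)\leq c_iH(x_{i-1})+w_iH(a_i).$$

For $i=0$ we have $\mathbb E[c_1+\rho^2(B_1-B_0)]=1-\rho^2$. For each $i$, the variable $H(x_i)$ is $\mathcal F_i$-measurable, and it is bounded by induction. Take expectations and sum over $i<j$. The terms in $c_i$ telescope, which leaves

$$\mathbb E\sum_{i=1}^jw_iV(z_i)\leq(1-\rho^2)H(a_0)+\mathbb E\sum_{i=1}^{j-1}w_iH(a_i).\tag{12}$$

Sum over the patches and use (5) and (6), with $r(u^*)=0$. We obtain

$$w_j\,\mathbb E\sum_sV^s(z_j^s)\leq\langle r(u_0),e_0\rangle.$$

Finally, let $p^{s,*}$ be the load of the state $z(A^{sT}u^*)$, so that $Ge_j=\sum_sA^s(p^s_j-p^{s,*})$. Evaluating $H^s(z_j^s,\cdot)\geq0$ at $A^{sT}(u^*+e_j/2)$ and summing gives $\sum_sV^s(z_j^s)\geq\frac14\|e_j\|_G^2$. Therefore

$$\mathbb E\|e_j\|_G^2\leq\frac{4\,e^{-\vartheta j}}{1-e^{-\vartheta}}\,\langle r(u_0),e_0\rangle.\tag{13}$$

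Here $\langle r(u_0),e_0\rangle=\|e_0\|_S^2$ and $S\preceq\max_s\sqrt{\kappa_s}\;G$. So Algorithm 2 has exponent $\vartheta$, with a constant that does not involve $N$.

For the converse, let the schedule be independent of the problem and of the method. Fix $s$, and set $t_0=1$ and $t_k=t_{k-1}+R_s(t_{k-1})$. The word made of $k$ copies of $s$ is unfinished at step $j$ exactly when $t_k>j$. Apply Section 3.3 conditionally on the schedule, and choose the $Q_i$ only after averaging. This gives

$$\mathcal E_j^2\geq\frac{\mathbb P(t_k>j)}{\cosh^2(k\ell_s)}\geq\rho_s^{2k}\,\mathbb P(t_k>j)\qquad\text{for all }j,k\geq1.$$

Suppose that the increments $t_k-t_{k-1}$ are i.i.d. copies of $R$, and that the method has exponent $\vartheta$. For $0<\vartheta'<\vartheta$,

$$\big(\mathbb Ee^{\vartheta'R}\big)^k\leq\sum_{j\geq1}e^{\vartheta'j}\,\mathbb P(t_k>j)\leq C_0\,\rho_s^{-2k},$$

with $C_0$ independent of $k$. Letting $k\to\infty$ and then $\vartheta'\uparrow\vartheta$ gives $\mathbb Ee^{\vartheta R}\leq\rho_s^{-2}$. We have proved the following.

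**Theorem 2.** *Consider the linear problems of Section 2.1.*

*(a) Under (11), Algorithm 2 satisfies (13) and has exponent $\vartheta$.*

*(b) Let the schedule be independent of the problem and the method, and let the successive round trips $t_k-t_{k-1}$ of patch $s$ be i.i.d. copies of $R$. Then the exponent $\vartheta$ of any coupling method satisfies $\mathbb Ee^{\vartheta R}\leq\rho_s^{-2}$.*

#### 3.4.2 Mean round trips

Algorithm 2 uses the law of the delays. We now assume only that

$$\mathbb E[R_s(i)\mid\mathcal F_i]\leq\mu_s\qquad\text{for all }s\text{ and }i,\tag{14}$$

with no independence. We set $\nu=\min_s(1-\rho_s^2)/\mu_s$.

Fix a patch and a step $i$, and let $I_l=\mathbb E[(R(i)-l)^+\mid\mathcal F_i]$. The event $R(i)>l$ belongs to $\mathcal F_{i+l}$, and on it $R(i)-l\leq R(i+l)$. Thus

$$I_l\leq\mu\,\mathbb P(R(i)>l\mid\mathcal F_i)=\mu(I_l-I_{l+1}),$$

so $I_l\leq\mu(1-1/\mu)^l$. We also have $\sum_{0\le l<R}g^l=R+(g-1)\sum_{l\geq0}g^l(R-l-1)^+$. For $g\geq1$ with $g(1-1/\mu)<1$, it follows that

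$$\mathbb E\Big[\sum_{0\le l<R(i)}g^l\;\Big|\;\mathcal F_i\Big]\leq\frac1{1-g(1-1/\mu)},\qquad\mathbb E\big[g^{R(i)}\mid\mathcal F_i\big]\leq\frac1{1-\mu(1-1/g)}.\tag{15}$$

Hence (11) holds with $e^{-\vartheta}=1-\nu$.

This exponent cannot be improved under (14). Using independent coins, let $\pi_s(j)=j-1$ with probability $1/\mu_s$, and $\pi_s(j)=\pi_s(j-1)$ otherwise. The round trips are then geometric, (15) holds with equality, and Theorem 2(b) applies.

If only the $\mu_s$ are known, we replace the relaxation in Algorithm 2 by

$$x_j^s=x^s_{j-1}+\omega_s\big(a^s_j-x^s_{\pi_s(j)}\big),\qquad\omega_s=\frac1{6\mu_s}.\tag{16}$$

We show that (12) then holds with $e^\vartheta=1+\nu/12$.

Fix a patch and a step $j$. Take $(z(v^*),v^*)$ as the origin, with $v^*=A^{sT}u^*$, and write the quadratic form $H$ as $|\cdot|^2$. Replace $a_j$ by $0$, which changes neither side of (12). Put

$$y_i=x_{\pi(i)},\qquad b_i=a_i-y_i,\qquad\Delta_i=x_i-y_i=\omega\sum_{k=1}^ib_k\,\mathbf 1_{\{R(k)>i-k\}},$$

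and write $[f]^2=\mathbb E\sum_{i=1}^jw_i|f_i|^2$.

Let $\eta=1-1/(2\mu)$ and $g=e^\vartheta/\eta$. Then $g(1-1/\mu)\leq e^\vartheta\eta\leq1-5/(12\mu)$. Apply the Cauchy–Schwarz inequality to $\Delta_i$ with weights $\eta^{i-k}$, and then (15), noting that $b_k$ is $\mathcal F_k$-measurable. This gives

$$[\Delta]^2\leq\omega^2\cdot2\mu\cdot\tfrac{12\mu}5\,[b]^2=\tfrac2{15}[b]^2.$$

Next,

$$|x_i|^2-|x_{i-1}|^2\leq2\omega\langle b_i,x_i\rangle=\omega\big(|a_i|^2-|y_i|^2-|b_i|^2+2\langle b_i,\Delta_i\rangle\big).$$

Multiply by $w_i$, sum, and take expectations. By summation by parts, the left side is at least $-(e^\vartheta-1)(|x_0|^2+[x]^2)$. We have $e^\vartheta-1\leq\omega(1-\rho^2)/2$ and $[x]^2\leq2[y]^2+2[\Delta]^2$. Therefore

$$\rho^2[y]^2\leq(1-\rho^2)|x_0|^2+[a]^2-\big([b]^2-2[b][\Delta]-[\Delta]^2\big).$$

The last bracket is nonnegative, because $2\sqrt{2/15}+2/15<1$. Since $V(z_i)\leq\rho^2|y_i|^2$, this is (12), and (13) follows as before.

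**Theorem 3.** *Consider the linear problems of Section 2.1, and assume (14). Algorithm 2 satisfies (13) with $e^{-\vartheta}=1-\nu$. For some law satisfying (14), no coupling method has a larger exponent. With the fixed relaxation (16), which needs no knowledge of the law beyond the $\mu_s$, (13) holds with $e^\vartheta=1+\nu/12$.*

*Remark 3.* We have $1-\rho_s^2\geq\kappa_s^{-1/2}$. With $T=\max_s\mu_s\sqrt{\kappa_s}$, a root-mean-square relative error $\varepsilon\le 1/2$ is therefore reached in $O(T\log(T/\varepsilon))$ steps, whatever the number of patches and the largest delay.

### 3.5 Nonlinear patches

Let $q^s=\nabla f^s$. We replace (2) by the assumption that

$$f^s(v)-\tfrac{m_s}2\langle v,S^{s,G}v\rangle\quad\text{and}\quad\tfrac{M_s}2\langle v,S^{s,G}v\rangle-f^s(v)\quad\text{are convex.}\tag{17}$$

It suffices to find an update satisfying (P1) and (P2). We adapt the triple momentum method [20]. For each patch, redefine

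$$\rho=1-\kappa^{-1/2},\quad\gamma=\frac2{2-\rho^2},\quad\theta=\frac{\rho\gamma}2<1,\quad\Lambda=\frac{\rho(2-\rho)}{1-\rho},\quad Z=\gamma\sqrt{mM}\,S^{s,G}=C^TC.$$

By (17), $f$ is affine along $\ker Z$. By convexity, its slope in these directions is the same everywhere. So $f(v)=\tilde f(Cv)+\langle q(v_0),v\rangle$. Writing loads as $C^T\tilde p-q(v_0)$ reduces us to $Z=I$ and $f=\tilde f$. In practice this change of variables costs a Neumann solve on the coarse patch at each update.

The function $\psi=\gamma f-\frac{1-\rho}2|\cdot|^2$ is then convex, with a $\Lambda$-Lipschitz gradient. Its conjugate $\psi^*$ is therefore $1/\Lambda$-strongly convex. Let $\phi$ be the conjugate of the convex function $\psi^*-|\cdot|^2/(2\Lambda)$. Then $t=\nabla\psi(d)$ implies $t\in\partial\phi(d-t/\Lambda)$.

A state is now a pair $z=(p,y)$ with $\phi(y)<\infty$. The update is

$$\chi=\rho\big(v+\theta(v-p)\big),\quad d=\rho^2y+\frac{2\chi}\Lambda,\quad t=\nabla\psi(d),\quad p^+=\chi-t,\quad y^+=d-\frac t\Lambda.\tag{18}$$

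For (P1), take $p=v-\nabla f(v)$ and $y=v-\nabla\psi(v)/\Lambda$. Since $\rho\theta=\gamma-1$, we have $\chi=\rho v+(\gamma-1)\nabla f(v)$ and $2\chi-\rho^2\nabla\psi(v)=\Lambda(1-\rho^2)v$. Thus $d=v$, $p^+=p$ and $y^+=y$.

For (P2), mark with $^\circ$ the values at the pair $(z(v^\circ),v^\circ)$, and with a prime the differences from these values. Let

$$D(y)=\phi(y)-\phi(y^\circ)-\langle t^\circ,y-y^\circ\rangle\geq0.$$

We have $t'\in\partial D(y^+)$ and $D(\rho^2y+(1-\rho^2)y^\circ)\leq\rho^2D(y)$. Hence

$$\Lambda\big(D(y^+)-\rho^2D(y)\big)\leq\Lambda\langle t',(y^+)'-\rho^2y'\rangle=\langle t',2\chi'-t'\rangle=|\chi'|^2-|(p^+)'|^2.$$

With $P=\langle v',v'-p'\rangle$, expanding the square gives

$$\rho^{-2}|\chi'|^2=|p'|^2+2(1+\theta)P-(1-\theta^2)|v'-p'|^2.$$

So the inequality in (P2) holds for $V=(|p'|^2+\Lambda D(y))/(2+2\theta)$. The function $V+P$ is convex because $2+2\theta\leq4$.

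Inequality (7) for Algorithm 1 and inequality (13) for Algorithm 2 now follow unchanged.

To use (7), let $S_-=S^0+\sum_sm_sA^sS^{s,G}A^{sT}$ and $r_0=\|r(u_0)\|_{S_-^{-1}}$. By (17), $\langle r(u),u-u^*\rangle\geq\|u-u^*\|^2_{S_-}$ for all $u$, and so $\|e_0\|_{S_-}\leq r_0$. Take $u^\circ=(u^*+\bar u_j)/2$ in (7), and let $\alpha=\|\bar u_j-u^*\|_{S_-}$. We get $W_j\alpha^2\leq4r_0^2+2r_0\alpha$. Since $W_j\geq1$, this implies $\sqrt{W_j}\,\alpha\leq4r_0$.

**Theorem 4.** *Assume (17), and use the update (18) with $\rho_s=1-\kappa_s^{-1/2}$. Let $L'_j$ be given by the recursion in (1) with lengths $-\ln\rho_s$. On every schedule, Algorithm 1 satisfies*

$$\|\bar u_j-u^*\|_{S_-}\leq4\,e^{-L_j'}\,\|r(u_0)\|_{S_-^{-1}}.$$

*Under (11), Algorithm 2 satisfies (13).*

*Remark 4.* Since $-\ln(1-\kappa_s^{-1/2})\geq\ell_s/2$, we have $L_j'\geq L_j/2$. Linear problems satisfy (17), so the exponent is within a factor 2 of the lower bound of Theorem 1 on every schedule. For one patch without delay, no deterministic method improves on the factor $1-\kappa^{-1/2}$ per solve [21, Corollary 3]. We do not determine the exact nonlinear value for general schedules.

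### 3.6 Implementation details

The matrix $G$ is factorized once, and both algorithms store a fixed number of interface vectors per patch.

Algorithm 1 can use one-sided communications that overwrite a window, as in [3]. The Global process publishes the running sums $W_j$ and $\sum_iw_ia^s_i$, and the patch subtracts the values it read last. Answers are accumulated in the same way. A step with $w_j=0$ needs no solve. By (8), the test $2\sqrt{W_j}\leq\varepsilon(1+W_j)$ certifies a relative energy error $\varepsilon$ in the linear case, without assembling a residual.

## 4 Applications

We evaluate the results in the two situations tested in [3], for linear problems. Time is counted in Global steps, and no patch idles. If a patch completes its solves at the ends of steps $T_1<T_2<\dots$, with $T_0=0$, then its answer for step $T_n$ is available at step $T_{n+1}+1$.

A *synchronous* method works in rounds. In each round it sends one request to every patch and waits for all the answers. This includes Aitken's method and the conjugate gradient.

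### 4.1 Poor load balancing

Let every solve of patch $s$ last $\tau_s$ steps. Then $j-\pi_s(j)\leq2\tau_s$, and induction in (1) gives $L_j\geq j\min_s\ell_s/(2\tau_s)$. Since $\ell_s\geq2/\sqrt{\kappa_s}$, Algorithm 1 reaches the accuracy $\varepsilon$ as soon as

$$j\geq\max_s\big(\tau_s\sqrt{\kappa_s}\big)\,\ln(2/\varepsilon).$$

The schedule of a synchronous method has $L_j\leq\lceil j/\max_s\tau_s\rceil\min_s\ell_s$. By Theorem 1, its worst case combines the largest solve time with the largest contrast, even when they belong to different patches.

For example, take two patches with $(\kappa,\tau)=(10^4,1)$ and $(4,50)$. Algorithm 1 has $L_j\geq j/100$. For every synchronous method, $L_j$ grows with a slope of at most about $1/2500$.

### 4.2 Weak scalability

Now let the solve times of patch $s$ be i.i.d. copies of a positive integer variable $\tau_s$. They are independent across patches and independent of the problem. Assume that $\tau_s$ is *new better than used*:

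$$\mathbb P(\tau_s>k+l)\leq\mathbb P(\tau_s>k)\,\mathbb P(\tau_s>l)\qquad\text{for all integers }k,l\geq0.$$

Constant, uniform, geometric and shifted geometric times have this property.

Let $\mathcal F_i$ record the completions up to the end of step $i-1$. Then $R_s(i)$ is the remaining time of the current solve plus one new solve time. By the assumption,

$$\mathbb E[e^{\vartheta R_s(i)}\mid\mathcal F_i]\leq(\mathbb Ee^{\vartheta\tau_s})^2.$$

Moreover $t_k=T_{2k}+1$, so the successive round trips are i.i.d. sums of two solve times. The two parts of Theorem 2 therefore match.

**Corollary 5.** *In this model, the largest exponent of any coupling method is*

$$\vartheta^*=\max\Big\{\vartheta:\ \mathbb Ee^{\vartheta\tau_s}\leq\frac{\sqrt{\kappa_s}+1}{\sqrt{\kappa_s}-1}\ \text{ for all }s\Big\},$$

*and Algorithm 2 attains it. For patches with the same contrast and the same law, it does not depend on $N$.*

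Take equal contrasts and geometric solve times of mean $\bar\tau>1$. Then $e^{-\vartheta^*}=1-(1-\rho)/\bar\tau$, and the optimal relaxation is $\omega=1$.

A synchronous round lasts at least the maximum of $N$ solve times, whose mean is at least $(\bar\tau-1)\ln N$. Theorem 2(b) and Jensen's inequality then give

$$\vartheta_{\rm sync}\leq\frac{2\ell}{(\bar\tau-1)\ln N},\qquad\text{whereas}\qquad\vartheta^*\geq\frac{1-\rho}{\bar\tau}.$$

So even with perfectly balanced patches, the asynchronous coupling beats every synchronous method by a factor of order $\ln N$ in the worst-case exponent.

## 5 Conclusion

For linear problems with known patch contrasts, the best error that an asynchronous Global/Local coupling can guarantee is $1/\cosh L_j$, and it is attained without any relaxation to tune. With the random solve times of Section 4.2, an explicit relaxation attains the optimal exponent, which does not deteriorate as identical patches are added.

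Like the classical bound for Krylov methods, the lower bounds concern algebraic problems with large interfaces, and a particular structure may be easier. We have not tested the algorithms numerically. The exact value for nonlinear patches and the optimal exponent for arbitrary laws of the solve times remain open.
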